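# A Short Proof of Learnability for Deterministic Multi-Clock Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teng, Zhang and An showed that a deterministic timed automaton with a known number of clocks can be learned exactly, both from a powerful teacher who reveals clock resets and from a normal teacher who does not. We give a short, self-contained proof. Our learner uses products of unit intervals both as tests and as guards, and it records which clocks are zero after each test. Every closed observation table is then a complete deterministic timed automaton, and every counterexample yields a new symbolic state of the target. Given the same information as the original algorithm, the learner meets all its query bounds for the powerful teacher, and the number of equivalence queries drops from quadratic to linear in the region bound. Guessing the resets gives the result for the normal teacher, at exponential cost.

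## 1 Introduction

In active automata learning, a learner identifies an unknown language by questioning a teacher. Angluin's $L^*$ algorithm [3] does this for regular languages with polynomially many membership and equivalence queries. For timed automata [1] the learner must also find guards and resets, which do not appear in the words it sees.

Teng, Zhang and An [11] solved this problem for deterministic timed automata (DTAs) with several clocks, extending the one-clock method of An et al. [2]. Their main result (Theorems 4.12 and 5.1 of [11]) is that a learner can find an equivalent complete DTA with as many clocks as the target. If the teacher reveals resets, the number of queries is polynomial in the alphabet size, the counterexample length and the bound on the number of symbolic states. Otherwise it is exponential. Their proof passes through thirteen auxiliary lemmas and theorems. It uses valid and invalid reset-clocked words, four conditions on the table, an intermediate finite automaton, and a five-step partition function that recovers guards.

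In this paper we prove the same guarantees, for the same teachers and the same class of automata, with a simpler learner. Three choices remove the machinery above.

First, tests and guards are built from the same objects, called *boxes*. Boxes are legal guards and already partition the clock space, so no guard has to be recovered. Second, a test skips any box that cannot be reached by waiting. Every test therefore applies to every timed word, and invalid words never arise. Third, an observation includes the set of clocks that are zero. Each location of the hypothesis thus determines the resets on its incoming transitions, and a counterexample can be processed as in the untimed algorithm of Kearns and Vazirani [8].

Our contributions are the following.

- A proof for the powerful teacher that rests on one invariant, namely that the stored words have distinct rows (Theorem 4.3).
- Query bounds no larger than those of [11] when the clock ceilings of the target are given, and polynomial bounds when they are not (Theorem 4.5). The algorithm of [11] uses these ceilings, both to form regions and in its partition function.
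- The result for the normal teacher, as a consequence of the same lemmas (Theorem 5.1).

*Structure.* Section 2 fixes notation, and Section 3 introduces tests and an equivalence that they respect. Sections 4 and 5 treat the two teachers. Section 6 discusses earlier work and the origin of the ingredients, and Section 7 concludes. Appendix A contains every proof, including proofs of the facts about regions that we use.

## 2 Preliminaries

### 2.1 Timed automata

A *timed word* is a finite sequence $(\sigma_1,t_1)\cdots(\sigma_p,t_p)$ of actions $\sigma_i\in\Sigma$ and delays $t_i\in\mathbb R_{\ge0}$. A *valuation* of a finite set $C$ of clocks is a map $\nu:C\to\mathbb R_{\ge0}$. The valuation $\nu+t$ adds $t$ to every clock, and $[B\to0]\nu$ sets the clocks of $B$ to zero. A *guard* is a conjunction of comparisons between a clock and a natural number.

A *timed automaton* $\mathcal A=(\Sigma,L,l_0,F,C,\Delta)$ has finitely many locations and finitely many transitions $(l,\sigma,\phi,B,l')$, where $\phi$ is a guard and $B\subseteq C$. Runs start in the state $(l_0,\mathbf 0)$. On reading $(\sigma,t)$, such a transition leads from $(l,\nu)$ to $(l',[B\to0](\nu+t))$, provided $\nu+t$ satisfies $\phi$. A word is accepted if a run on it ends in $F$. The automaton is a *complete DTA* (CTA) if every timed word has exactly one run. A DTA can be completed with a rejecting sink, so we assume, as in [11], that the target is complete.

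Fix a target CTA $\mathcal A$ with language $\mathcal L$, and put $n=|L|$, $m=|\Sigma|\ge1$ and $k=|C|\ge1$. Write $(l_u,\nu_u)$ for its state after the timed word $u$. Then

$$\nu_\epsilon=\mathbf 0,\qquad \nu_{u(\sigma,t)}=[B\to0](\nu_u+t)\ \text{ for some } B\subseteq C \text{ depending on } u(\sigma,t). \tag{1}$$

**Definition 2.1 (Box).** A *ceiling* is a map $\mu:C\to\mathbb N$. A *$\mu$-box* is a guard that selects, for each clock $c$, exactly one of

$$c=0,\quad 0<c<1,\quad c=1,\quad\dots,\quad c=\mu(c),\quad c>\mu(c).$$

The $\mu$-boxes partition the valuations, and there are $\beta_\mu=\prod_c(2\mu(c)+2)$ of them.

Let $\kappa(c)$ be the largest constant compared with $c$ in $\mathcal A$, or $0$ if there is none. Valuations in the same $\kappa$-box satisfy the same guards of $\mathcal A$. Put

$$\beta=\beta_\kappa,\qquad \Lambda=k!\,2^k\beta,\qquad N=n\Lambda .$$

These $\Lambda$ and $N$ are the bounds used in [11] for the numbers of regions and of symbolic states.

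**Definition 2.2 (Region equivalence [1]).** Call $c$ *low* in $\nu$ if $\nu(c)\le\kappa(c)$. Write $\nu\sim\nu'$ if $\nu$ and $\nu'$ lie in the same $\kappa$-box and, for all low clocks $c,d$, the differences $\nu(c)-\nu(d)$ and $\nu'(c)-\nu'(d)$ compare in the same way ($<$, $=$ or $>$) with every integer.

**Lemma 2.3.**

(a) The relation $\sim$ has at most $\Lambda$ classes.

(b) If $\nu\sim\nu'$, then the same $\kappa$-boxes can be reached from $\nu$ and from $\nu'$ by a delay.

(c) If $\nu\sim\nu'$, and $\nu+t$ and $\nu'+t'$ lie in the same $\kappa$-box, then $[B\to0](\nu+t)\sim[B\to0](\nu'+t')$ for every $B\subseteq C$.

### 2.2 Teachers and queries

The learner knows $\Sigma$ and $C$. A *normal teacher* answers two kinds of query. A *membership query* asks whether a timed word lies in $\mathcal L$. An *equivalence query* submits a DTA, and the teacher either confirms that it recognizes $\mathcal L$ or returns a timed word on which it errs. Let $h\ge1$ bound the lengths of the counterexamples returned. The learner need not know $h$ or $n$.

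A *powerful teacher* also answers *reset information queries*, which ask for the resets along a run of $\mathcal A$. In [11], queries to this teacher list clock values instead of delays. The difference is harmless, because our learner builds words one action at a time. Knowing the clock values along $u$, it can write the query for $u(\sigma,t)$ in that format. The answer gives $\nu_{u(\sigma,t)}$ and everything needed for a membership query on this word.

## 3 Equivalence relation on timed words

Fix a ceiling $\mu$. Let $\Gamma$ be the set of pairs $(\sigma,b)$ of an action and a $\mu$-box, so that $|\Gamma|=m\beta_\mu$.

**Definition 3.1 (Test and observation).** For a timed word $u$ and $a=(\sigma,b)\in\Gamma$, put

$$u\cdot a=\begin{cases}u(\sigma,t)&\text{if }\nu_u+t\in b\text{ for some }t\ge0,\\ u&\text{otherwise.}\end{cases}$$

In the first case the suitable delays form an interval. We take its midpoint, or its left end plus one if it is unbounded. A *test* is a word $e\in\Gamma^*$, applied letter by letter: $u\cdot\epsilon=u$ and $u\cdot ae=(u\cdot a)\cdot e$.

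The *observation* $o(u)$ is the pair consisting of the truth value of $u\in\mathcal L$ and the set

$$Z(u)=\{c\in C:\nu_u(c)=0\}.$$

**Example 3.2.** Take two clocks with ceiling $1$, and suppose $\nu_u=(0.4,0)$ and $\nu_v=(0.7,0)$. For $a=(\sigma,\ c_1=1\wedge0<c_2<1)$ we get $u\cdot a=u(\sigma,0.6)$ and $v\cdot a=v(\sigma,0.3)$. Neither valuation can reach the box $0<c_1<1\wedge c_2=1$, so a letter with that box leaves both words unchanged.

**Definition 3.3 (Equivalence relation).** Write $u\approx v$ if $l_u=l_v$ and $\nu_u\sim\nu_v$.

By Lemma 2.3(a), $\approx$ has at most $N$ classes. The relation appears only in the analysis, and the learner never computes a region.

**Lemma 3.4.** Let $\mu=\kappa$.

(a) If $\nu_u+t$ lies in the box $b$, then $u(\sigma,t)\approx u\cdot(\sigma,b)$.

(b) If $u\approx v$, then $o(u\cdot e)=o(v\cdot e)$ for every test $e$.

## 4 Learning DTA from a powerful teacher

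We describe the learner for an arbitrary ceiling $\mu$, and then show that it succeeds for $\mu=\kappa$.

### 4.1 Observation table

**Definition 4.1 (Table).** A *table* consists of a finite list $S$ of timed words, beginning with $\epsilon$, and a finite set $E$ of tests, containing $\epsilon$. The *row* of any timed word $u$ is

$$\mathrm{row}(u)=\big(o(u\cdot e)\big)_{e\in E}.$$

The table is *closed* if, for all $s\in S$ and $a\in\Gamma$, some member of $S$ has the same row as $s\cdot a$. We then write $\delta(s,a)$ for the first such member.

Once $\nu_u$ is known, the entry $o(u\cdot e)$ costs one membership query and at most $|e|$ reset information queries. All answers are stored.

### 4.2 Hypothesis construction

The hypothesis $\mathcal H$ of a closed table has clocks $C$, and its locations are the members of $S$. The location $\epsilon$ is initial, and $s$ is accepting if $s\in\mathcal L$. For each $s\in S$ and $a=(\sigma,b)\in\Gamma$ it has the transition

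$$\big(s,\ \sigma,\ b,\ Z(s'),\ s'\big),\qquad s'=\delta(s,a).$$

Since the boxes partition the valuations, $\mathcal H$ is a CTA.

### 4.3 Equivalence query and counterexample processing

Let $(\sigma_1,t_1)\cdots(\sigma_p,t_p)$ be a counterexample to $\mathcal H$, and let $u_i$ be its prefix of length $i$. Let $b_i$ be the box containing $\nu_{u_{i-1}}+t_i$, and put

$$a_i=(\sigma_i,b_i),\qquad s_0=\epsilon,\qquad s_i=\delta(s_{i-1},a_i).$$

**Lemma 4.2.** There is an index $i\ge1$ with $\mathrm{row}(u_i)\ne\mathrm{row}(s_i)$.

The learner takes the least such $i$ and a test $e\in E$ at which the two rows differ. It appends $u_{i-1}$ to $S$ and adds $a_ie$ to $E$.

### 4.4 Learning algorithm

The algorithm takes a ceiling $\mu$ and a size limit $T\in\{1,2,\dots,\infty\}$.

> **Algorithm** $\mathrm{Learn}(\mu,T)$. Start with $S=(\epsilon)$ and $E=\{\epsilon\}$, and repeat the following steps. Give up whenever a step would make $|S|$ exceed $T$.
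>
> 1. While there are $s\in S$ and $a\in\Gamma$ such that no member of $S$ has the row of $s\cdot a$, append $s\cdot a$ to $S$.
> 2. Submit $\mathcal H$ in an equivalence query. If the teacher confirms it, return $\mathcal H$.
> 3. Process the counterexample as in Section 4.3.

**Theorem 4.3.** For $T\ge N$, $\mathrm{Learn}(\kappa,T)$ terminates and returns a CTA for $\mathcal L$ with $k$ clocks and at most $N$ locations.

### 4.5 Complexity

**Lemma 4.4.** For every $\mu$ and every finite $T$, $\mathrm{Learn}(\mu,T)$ stops. It asks at most $T$ equivalence queries, $T^2(m\beta_\mu+h+1)$ membership queries and $T^3(m\beta_\mu+h+1)$ reset information queries.

A learner that is given $\kappa$ runs $\mathrm{Learn}(\kappa,\infty)$. Otherwise it uses the following schedule.

> **Schedule.** For $T=1,2,\dots$, run $\mathrm{Learn}(\mu,T)$ for each ceiling $\mu$ with $\beta_\mu\le T$. Stop when a run returns an automaton.

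**Theorem 4.5.** Knowing only $\Sigma$ and $C$, a learner with a powerful teacher finds a CTA for $\mathcal L$ with $k$ clocks and at most $N$ locations, using a number of queries polynomial in $m$, $N$ and $h$. If $\kappa$ is also given, the bounds in the last column below hold.

| Queries | Bound in [11, §4.5] | This paper |
|---|---|---|
| Equivalence | $m\Lambda N$ | $N$ |
| Membership | $N^2(hm\Lambda+N+m+1)$ | $N^2(m\beta+h+1)$ |
| Reset information | $(N-1)N^2(hm\Lambda+N+m+1)+mN$ | $N^3(m\beta+h+1)$ |

Each new bound is at most the old one, because $\Lambda\ge2\beta\ge4$ gives $m\beta+h\le\frac34hm\Lambda$ and $N-1\ge\frac34N$.

## 5 Learning DTA from a normal teacher

Following [2, 11], we replace reset information queries by guesses. The learner follows the schedule of Section 4.5. When a run first needs the set $B$ in (1) for some word, it splits into $2^k$ branches, one for each $B\subseteq C$. Each branch remembers its guess and computes valuations from it. Membership and equivalence queries go to the teacher as usual. The learner explores all branches of a run before starting the next run, and stops as soon as a hypothesis is confirmed.

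Wrong guesses need no separate treatment. The only fact about the valuations $\nu_u$ used in Lemmas 4.2 and 4.4 is (1), and (1) holds in every branch.

**Theorem 5.1.** Knowing only $\Sigma$ and $C$, this learner terminates and returns a CTA for $\mathcal L$ with $k$ clocks and at most $N$ locations. It asks $2^{O(kN^3(mN+h))}$ membership and equivalence queries. If $\kappa$ is given and only $\mu=\kappa$ is tried, it asks $2^{O(kN^3(m\beta+h))}$ queries.

For comparison, inserting the table estimates of [11, §4.5] into the bound of [11, §5] gives an exponent of order $k^2N^3(hm\Lambda+N)$.

**Remark 5.2.** If exponentially many queries are allowed, Gold's identification by enumeration [5] also applies, and gives a bound free of $h$. For $T=1,2,\dots$ and all $q,\mu$ with $q\beta_\mu=T$, submit every automaton with $q$ locations and one transition per location, action and $\mu$-box. Each pair $(q,\mu)$ contributes at most $2^q(q2^k)^{mT}$ automata, and one equivalent to $\mathcal A$ appears by $T=n\beta$. This takes $2^{O(mn\beta\log(n\beta))}$ equivalence queries. Enumeration does not give the polynomial bounds of Theorem 4.5.

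## 6 Related work

**Untimed learning.** Observation tables and closedness are due to Angluin [3]. Finding the first misclassified prefix of a counterexample, and extending an existing test by one letter, is the method of Kearns and Vazirani [8]. We use it with a table in place of their tree.

**Timed learning.** The theorem reproved here is due to Teng, Zhang and An [11]. The two teachers and the guessing of resets go back to An et al. [2].

Boxes are the simple guards that Grinchtein, Jonsson and Leucker [6] use as letters when learning event-recording automata, where the input determines the resets. In that setting, Majumdar, Mukherjee and Raskin [9] note that a sequence of simple guards determines a region, which is the idea of Lemma 2.3(c). Henry, Jéron and Markey [7] use the same cells for event-recording automata with optional resets.

The closest hypothesis construction that we know is the one-clock construction of Doveri, Ganty and Srivathsan [4]. They use concrete words as representatives and unit intervals as guards, and they reset the clock when the representative of the destination has clock value zero. Their reset functions are the one-clock case of (1). They obtain a canonical automaton, which we do not attempt. Their representatives have half-integral delays, whereas our tests choose each delay from the current valuation and so work for any number of clocks.

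Waga [12] learns general DTAs through a Myhill–Nerode style characterization, but the result may have more clocks than the target. Teng et al. [10] give a later DTA learner based on classification trees. We did not have access to that text and make no detailed comparison with it.

## 7 Conclusion

When tests wait for boxes and observations report the clocks at zero, the learnability of multi-clock DTAs follows from the usual count of distinct rows. The improvements in Section 4.5 concern worst-case bounds. Our hypotheses have a transition for every box, so the coarser guards of [11] may need fewer queries on easy instances. We have not compared the two learners experimentally.

## References

[1] R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126 (1994), 183–235.

[2] J. An, M. Chen, B. Zhan, N. Zhan and M. Zhang. Learning one-clock timed automata. *TACAS 2020*. arXiv:1910.10680.

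[3] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75 (1987), 87–106.

[4] K. Doveri, P. Ganty and B. Srivathsan. A Myhill–Nerode characterization and active learning for one-clock timed automata. arXiv:2601.15104, 2026.

[5] E. M. Gold. Language identification in the limit. *Information and Control* 10 (1967), 447–474.

[6] O. Grinchtein, B. Jonsson and M. Leucker. Learning of event-recording automata. *Theoretical Computer Science* 411 (2010), 4029–4054.

[7] L. Henry, T. Jéron and N. Markey. Active learning of timed automata with unobservable resets. *FORMATS 2020*. arXiv:2007.01637.

[8] M. J. Kearns and U. V. Vazirani. *An Introduction to Computational Learning Theory*, Chapter 8. MIT Press, 1994.

[9] A. Majumdar, S. Mukherjee and J.-F. Raskin. Greybox learning of languages recognizable by event-recording automata. *ATVA 2024*. arXiv:2408.12551.

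[10] Y. Teng et al. Active learning of deterministic timed automata via timed classification tree. *Science China Information Sciences*, 2025.

[11] Y. Teng, M. Zhang and J. An. Learning deterministic multi-clock timed automata. *HSCC 2024*. arXiv:2404.07823.

[12] M. Waga. Active learning of deterministic timed automata with Myhill–Nerode style characterization. *CAV 2023*. arXiv:2305.17742.

## Appendix A: Proofs of lemmas and theorems

**Proof of Lemma 2.3.** (a) A box fixes the integer parts of the low clocks. A class is therefore determined by its box and by the order, with ties, of their fractional parts. Such an order is described by a permutation and a choice of $<$ or $=$ between neighbours. This leaves at most $k!\,2^k$ classes per box.

(b) A clock that is not low stays above its ceiling during a delay. So the box of $\nu+t$ is determined by how $t$ compares with the numbers $j-\nu(c)$, for low $c$ and integers $0\le j\le\kappa(c)$. By Definition 2.2, these numbers and $0$ are ordered in the same way for $\nu$ as for $\nu'$, ties included. Hence each $t\ge0$ has a counterpart $t'\ge0$ in the same relative position, and conversely.

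(c) A delay preserves differences of clocks, and a clock that is low after it was low before it. Thus $\nu+t\sim\nu'+t'$. After the reset the two valuations still share a box. A difference of two low clocks is now either unchanged, or zero, or plus or minus the value of one low clock. In the last case, the common box decides its comparison with every integer. ∎

**Proof of Lemma 3.4.** Suppose that $u\approx v$ and that $\nu_u+t$ and $\nu_v+t'$ lie in the same box. These valuations enable the same transitions of $\mathcal A$ from $l_u=l_v$. Determinism and Lemma 2.3(c) give

$$u(\sigma,t)\approx v(\sigma,t'). \tag{2}$$

Taking $v=u$ proves (a).

For (b), let $u\approx v$ and $a\in\Gamma$. By Lemma 2.3(b), the letter $a$ either leaves both words unchanged or extends both as in (2). In both cases $u\cdot a\approx v\cdot a$. By induction, $u\cdot e\approx v\cdot e$ for every test $e$. Equivalent words have equal observations, since the location decides membership and the box decides which clocks are zero. ∎

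**Proof of Lemma 4.2.** Suppose not. Since $u_0=s_0$ and $\epsilon\in E$, we have $o(u_i)=o(s_i)$ for $0\le i\le p$. We show by induction that $\mathcal H$ is in the state $(s_i,\nu_{u_i})$ after reading $u_i$.

This holds for $i=0$. Assume it for $i-1$. As $\nu_{u_{i-1}}+t_i\in b_i$, the hypothesis moves to $s_i$ and resets $Z(s_i)=Z(u_i)$. By (1), $\nu_{u_i}$ is zero on $Z(u_i)$ and equals $\nu_{u_{i-1}}+t_i$ elsewhere. So the new valuation of $\mathcal H$ is $\nu_{u_i}$.

Thus $\mathcal H$ accepts $u_p$ exactly when $s_p\in\mathcal L$. Since $o(s_p)=o(u_p)$, this happens exactly when $u_p\in\mathcal L$. So $u_p$ is not a counterexample, a contradiction. ∎

**Proof of Theorem 4.3.** We show that the members of $S$ always have pairwise distinct rows. This holds at the start, and it is preserved by Step 1 and by enlarging $E$.

Consider Step 3. Before the update, $\mathrm{row}(u_{i-1})=\mathrm{row}(s_{i-1})$ by the minimality of $i$. So the old tests separate $u_{i-1}$ from every member of $S$ except $s_{i-1}$. The new test separates it from $s_{i-1}$:

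$$o(u_{i-1}\cdot a_ie)\;=\;o(u_i\cdot e)\;\ne\;o(s_i\cdot e)\;=\;o(s_{i-1}\cdot a_ie).$$

The first equality follows from Lemma 3.4(b), because $u_{i-1}\cdot a_i\approx u_i$ by Lemma 3.4(a). The inequality is the choice of $e$. The last equality holds because $s_i=\delta(s_{i-1},a_i)$ and $e$ is an old test.

By Lemma 3.4(b), the members of $S$ therefore lie in distinct classes of $\approx$. No step can make $|S|$ exceed $N$, so the algorithm never gives up. Every iteration of Step 1 and every execution of Step 3 lengthens $S$. Hence the algorithm returns in Step 2, with a CTA that the teacher has confirmed. ∎

**Proof of Lemma 4.4.** By Lemma 4.2, Step 3 is always defined. Every update lengthens $S$, so the run stops, and it asks at most $T$ equivalence queries. Each execution of Step 3 raises $|E|$ and the maximum length of a test by at most one. Hence $|E|\le T$, and tests have length at most $T-1$.

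Rows are needed only for $\epsilon$, the words $s\cdot a$, and the nonempty prefixes of counterexamples. There are at most $W=T(m\beta_\mu+h+1)$ such words, so $WT$ membership queries suffice. Each of these words extends a word of known valuation by at most one action, and each table entry adds at most $T-1$ further actions. So $W+WT(T-1)\le WT^2$ reset information queries suffice. ∎

**Proof of Theorem 4.5.** By Theorem 4.3, $\mathrm{Learn}(\kappa,\infty)$ behaves exactly as $\mathrm{Learn}(\kappa,N)$. Lemma 4.4 then gives the last column of the table.

Since $\beta\le N$, the schedule contains $\mathrm{Learn}(\kappa,N)$. It therefore stops at some $T\le N$, with a confirmed CTA that has at most $T$ locations. The number of ceilings with $\beta_\mu\le T$ is at most

$$\sum_{\mu}\Big(\frac{T}{\beta_\mu}\Big)^2=T^2\Big(\sum_{j\ge0}\frac1{(2j+2)^2}\Big)^k\le T^2 .$$

So there are at most $N^3$ runs. By Lemma 4.4, each asks $O(N^3(mN+h))$ queries. ∎

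**Proof of Theorem 5.1.** The valuations in any branch satisfy (1), so Lemmas 4.2 and 4.4 apply, with guesses in place of reset information queries. The branches of one run thus form a finitely branching tree with no infinite path. This tree is finite, so the learner finishes every run that it starts, unless it stops with a confirmed hypothesis.

In $\mathrm{Learn}(\kappa,N)$, one branch guesses the true resets throughout. That branch is an execution with a powerful teacher, and it returns by Theorem 4.3. Hence the learner stops at some $T\le N$. Whichever branch returns first, its output is a confirmed CTA with $k$ clocks and at most $T$ locations.

Put $R=N^3(mN+h+1)$. By Lemma 4.4, each branch makes at most $R$ guesses and asks at most $2R$ queries. Each of the at most $N^3$ runs therefore has at most $2^{kR}$ branches, and the total number of queries is at most $2RN^3\,2^{kR}=2^{O(kR)}$. If only $\mu=\kappa$ is tried, the same count holds with $R=N^3(m\beta+h+1)$. ∎
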